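# EXACT CONDITIONS FOR METRIC REGULARITY AND LIPSCHITZIAN STABILITY OF VARIATIONAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized equations $0\in f(x,y)+Q(y)$ in Banach spaces with a continuous base $f$. Aragón Artacho and Mordukhovich proved that, if $f$ is Lipschitzian and partially metrically regular, then the solution map is metrically regular exactly when the field $Q$ is Lipschitz-like. We show that, among Lipschitzian bases, partial metric regularity is also necessary for this equivalence to hold for all fields. For closed-graph fields we characterize the equivalence in a larger class of bases, which need only be calm at one point of each level set. For every continuous base we find the largest regularity bound of the solution map over the fields with a prescribed upper Lipschitzian bound. In contrast, partial metric regularity is not necessary for deriving metric regularity of the field from the Lipschitz-like property of the solution map. Keeping the other assumptions of that result, we replace it by a weaker condition on gaps between level sets. We find its exact replacement for piecewise affine bases in finite dimensions, and for bases $h(x)+g(y)$, where the conclusion concerns $Q+g$.

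**Keywords.** Variational analysis, generalized equations, solution maps, metric regularity, Lipschitz-like property, exact bounds

## 1 Introduction

This paper is devoted to *parametric variational systems* written as Robinson's generalized equations

$$0\in f(x,y)+Q(y), \tag{1.1}$$

with a *base* $f\colon X\times Y\to Z$, a *field* $Q\colon Y\rightrightarrows Z$, and Banach spaces $X,Y,Z$. The dependence of solutions on the parameter $x$ is described by the *solution map*

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\}. \tag{1.2}$$

Fix a solution pair $(\bar x,\bar y)$, put $\bar z:=-f(\bar x,\bar y)$, and define the *fibers* of the base by

$$\Gamma(y,z):=\{x\in X\mid f(x,y)+z=0\}. \tag{1.3}$$

Extending [1], Aragón Artacho and Mordukhovich [2] proved the following two results for bases that are metrically regular in $x$ uniformly in $y$.

**(A)** [2, Theorem 3.6(i)] If $f$ is locally Lipschitzian, then $S$ is metrically regular if and only if $Q$ is Lipschitz-like, and

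$$\operatorname{reg}S\le\widehat{\operatorname{reg}}_xf\cdot\big(\operatorname{lip}Q+\widehat{\operatorname{lip}}_yf\big). \tag{1.4}$$

**(B)** [2, Theorems 3.7 and 4.1(i)] If $f$ is continuous and Lipschitzian in $y$, the graph of $Q$ is locally closed, and $\widehat{\operatorname{reg}}_xf\cdot\widehat{\operatorname{lip}}_yf\cdot\operatorname{lip}S<1$, then $Q$ is metrically regular. It is strongly regular if $S$ also has a single-valued localization.

Durea and Strugariu [7, 8] and Ngai, Tron and Théra [14] extended the passage from fields to solution maps to set-valued bases and compositions, again under regularity assumptions on the data. Slope and coderivative criteria for an individual implicit multifunction are given by Cuong and Kruger [5]. For smooth bases, partial metric regularity is the ample parameterization condition of Dontchev and Rockafellar [6]. We are not aware of earlier results that identify the bases for which (A) or (B) is valid.

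We address this question in two directions. Our main result, Theorem 3.6, shows that a Lipschitzian base satisfies the equivalence in (A) for all fields *if and only if* it is partially metrically regular. Otherwise the equivalence already fails for a closed-graph field with $\operatorname{lip}Q=0$. For closed-graph fields, the theorem also characterizes the equivalence among continuous bases that are calm at just one point of each fiber. Theorem 3.2 replaces (1.4), for every continuous base, by the best possible estimate in terms of an upper bound on $\operatorname{lip}Q$.

The situation for (B) is different. For metric regularity of $Q$, one hemiregular point in each fiber is enough (Theorem 4.2). For piecewise affine bases in finite dimensions the exact requirement is openness at the reference point (Theorem 4.4). For bases $h(x)+g(y)$, with $Q+g$ in the conclusion, it is a Lipschitz estimate for the quotient distance generated by $h$ (Theorem 4.5).

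Section 2 collects definitions and a consequence of Ekeland's principle. Section 3 deals with (A) and Section 4 with (B). We write $\mathbb B$ for the closed unit ball and $\mathbb B_r(x)$ for the closed ball of radius $r$ about $x$. All spaces are nonzero, and the infimum of the empty set is $\infty$.

## 2 Background material

A mapping $F\colon P\rightrightarrows\Xi$ between Banach spaces is *Lipschitz-like* around $(\bar p,\bar\xi)\in\operatorname{gph}F$ with constant $\ell$ if, for some neighborhoods $U$ of $\bar p$ and $V$ of $\bar\xi$,

$$F(p)\cap V\subset F(p')+\ell\|p-p'\|\mathbb B\quad\text{for all }p,p'\in U. \tag{2.1}$$

It is *metrically regular* around this point with constant $\kappa$ if $d(p,F^{-1}(\xi))\le\kappa\,d(\xi,F(p))$ for all $(p,\xi)$ near $(\bar p,\bar\xi)$. The infima of these constants are denoted by $\operatorname{lip}F$ and $\operatorname{reg}F$. We constantly use the identity $\operatorname{reg}F=\operatorname{lip}F^{-1}$, valid in $[0,\infty]$ for any $F$ [13, Theorem 1.49].

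A metrically regular mapping is *strongly regular* if its inverse has a localization that is nowhere multivalued. The mapping $F$ is *hemiregular* at $(\bar p,\bar\xi)$ with constant $\kappa$ if $d(\bar p,F^{-1}(\xi))\le\kappa\|\xi-\bar\xi\|$ for $\xi$ near $\bar\xi$.

Throughout, $f$ is **continuous** and $(\bar x,\bar y)$ is fixed. A *field* is any $Q\colon Y\rightrightarrows Z$ with $\bar z\in Q(\bar y)$, and it is *closed* if its graph is closed. Properties of $f$, $S$, $Q$ and $\Gamma$ refer to the points $(\bar x,\bar y)$, $(\bar x,\bar y)$, $(\bar y,\bar z)$ and $((\bar y,\bar z),\bar x)$, respectively. As these properties are local, continuity and closedness near the reference points suffice: compose $f$ with the radial retraction onto a small ball, and intersect $\operatorname{gph}Q$ with a closed neighborhood.

The base is *partially metrically regular* with constant $\kappa$ if

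$$d\big(x,\Gamma(y,z)\big)\le\kappa\|f(x,y)+z\|\quad\text{for all }(x,y,z)\text{ near }(\bar x,\bar y,\bar z). \tag{2.2}$$

The infimum of such $\kappa$ is $\widehat{\operatorname{reg}}_xf$. Similarly, $\widehat{\operatorname{lip}}_yf$ is the infimum of the local Lipschitz constants of $f$ in $y$, uniform in $x$.

We call $f$ *partially open* if, for every neighborhood $U$ of $\bar x$, we have $\Gamma(y,z)\cap U\ne\emptyset$ for all $(y,z)$ near $(\bar y,\bar z)$. Taking $x=\bar x$ in (2.2) shows that partial metric regularity implies partial openness.

The next lemma is a version of the well-known local criteria for metric regularity due to Fabian and Preiss and to Ioffe; see [4, Section 1] and [12]. Given $K>0$ and $\sigma\in[0,1)$, a *step* of length $t>0$ from $(p,\xi)\in\operatorname{gph}F$ in a unit direction $e\in P$ is a pair $(p',\xi')\in\operatorname{gph}F$ with

$$\|p'-p-te\|\le\sigma t\quad\text{and}\quad\|\xi'-\xi\|\le Kt.$$

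**Lemma 2.1 (local criterion for the Lipschitz-like property).** *Let $F\colon P\rightrightarrows\Xi$ have closed graph.*

(i) *Suppose that $(p,\xi)\in\operatorname{gph}F$, $q\in P$, and $d(\xi,F(q))>K\|q-p\|/(1-\sigma)$. Then there is $(\hat p,\hat\xi)\in\operatorname{gph}F$ with*

$$0<\|q-\hat p\|\le\|q-p\|,\qquad\|\hat\xi-\xi\|\le K\|q-p\|/(1-\sigma),$$

*from which no step of length $t\le\|q-\hat p\|$ exists in the direction $(q-\hat p)/\|q-\hat p\|$.*

(ii) *If arbitrarily short steps exist in every unit direction from every point of $\operatorname{gph}F$ near $(\bar p,\bar\xi)$, then $\operatorname{lip}F\le K/(1-\sigma)$.*

**Proof.** The graph of $F$ is complete in the metric

$$\rho\big((p,\xi),(p',\xi')\big):=(1-\sigma)\max\Big\{\frac{\|p-p'\|}{1+\sigma},\frac{\|\xi-\xi'\|}{K}\Big\}.$$

Ekeland's principle [9] gives $(\hat p,\hat\xi)\in\operatorname{gph}F$ such that

$$\|q-\hat p\|+\rho\big((\hat p,\hat\xi),(p,\xi)\big)\le\|q-p\|,\qquad \|q-p'\|+\rho\big((p',\xi'),(\hat p,\hat\xi)\big)>\|q-\hat p\|$$

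for all other $(p',\xi')\in\operatorname{gph}F$. The first inequality yields the upper estimates in (i), and then $\hat p\ne q$ by the assumption on $d(\xi,F(q))$. A step of the kind described in (i) would lie within $\rho$-distance $(1-\sigma)t$ of $(\hat p,\hat\xi)$ and satisfy $\|q-p'\|\le\|q-\hat p\|-(1-\sigma)t$. This contradicts the second inequality.

Assertion (ii) follows from (i), because $(\hat p,\hat\xi)$ is close to $(\bar p,\bar\xi)$ when $p,q$ are close to $\bar p$ and $\xi$ is close to $\bar\xi$. △

## 3 Metric regularity of solution maps

We first introduce a quantity that depends only on the base.

**Definition 3.1 (transfer bound).** *For $\ell\ge0$, let $\tau(\ell)\in[0,\infty]$ be the infimum of those $K>0$ for which there is $\delta>0$ such that*

$$d\big(x,\Gamma(y+tu,z+tw)\big)\le Kt \tag{3.1}$$

*whenever $x\in\Gamma(y,z)\cap\mathbb B_\delta(\bar x)$, $y\in\mathbb B_\delta(\bar y)$, $0<t\le\delta$, $\|u\|=1$, and $\|w\|\le\ell+\delta$.*

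**Theorem 3.2 (best possible regularity estimate for solution maps).** *Let $f$ be continuous and let $\ell\ge0$.*

(i) *Every field with $\operatorname{lip}Q\le\ell$ satisfies $\operatorname{reg}S\le\tau(\ell)$.*

(ii) *There is a closed field with $\operatorname{lip}Q\le\ell$ and $\operatorname{reg}S=\tau(\ell)$, whether or not $\tau(\ell)$ is finite.*

Assertion (i) is a composition rule of the type found in [8]; the point of the theorem is (ii). Sums of small bumps, used in one case below, also appear in the sharpness results for Milyutin's theorem of Gfrerer and Kruger [10], who build on work of Ioffe.

**Proof.** (i) Let $K$ and $\delta$ be as in Definition 3.1. Take $y\ne y'$ near $\bar y$ and $x\in S^{-1}(y)$ near $\bar x$. Then $z:=-f(x,y)$ belongs to $Q(y)$ and is close to $\bar z$. Hence some $z'\in Q(y')$ satisfies $\|z'-z\|\le(\ell+\delta)\|y'-y\|$. Since $\Gamma(y',z')\subset S^{-1}(y')$, estimate (3.1) gives $d(x,S^{-1}(y'))\le K\|y'-y\|$. Thus $\operatorname{reg}S\le K$.

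(ii) If $\tau(\ell)=0$, take $Q\equiv\{\bar z\}$. Otherwise choose $0<K_k<\tau(\ell)$ with $K_k\to\tau(\ell)$.

For each $k$, estimate (3.1) with $K=K_k$ and $\delta=1/(k+kK_k)$ fails for some admissible $x,y,z,t,u,w$. Apply Lemma 2.1(i) with $\sigma=0$, $p=0$, $q=t$ to the closed-graph mapping $s\mapsto\Gamma(y+su,z+sw)$ of a real variable. We obtain $(y_k,z_k)=(y,z)+\hat s(u,w)$ with $0\le\hat s\le2t$, a point $x_k\in\Gamma(y_k,z_k)$ with $\|x_k-x\|\le K_kt$, and a pair $(u_k,w_k)=\pm(u,w)$ such that

$$\Gamma(y_k+su_k,z_k+sw_k)\cap\mathbb B_{K_ks}(x_k)=\emptyset\quad\text{for all small }s>0. \tag{3.2}$$

The choice of $\delta$ and the continuity of $f$ give $(x_k,y_k,z_k)\to(\bar x,\bar y,\bar z)$. Also $\|u_k\|=1$ and $\|w_k\|\le\ell+1/k$. These properties are preserved when we pass to a subsequence and relabel it.

In each case below we pass to a subsequence and then select $t_k\in(0,1/k]$ so small that (3.2) holds for $s=t_k$. Put $y_k':=y_k+t_ku_k$ and

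$$\psi_k(y):=\max\Big\{0,\;t_k-\big(1+\tfrac1k\big)\big|\,\|y-y_k\|-t_k\big|\Big\}.$$

Then $0\le\psi_k\le t_k$, $\psi_k(y_k)=0$, and $\psi_k(y_k')=t_k$. The mapping $\psi_k(\cdot)w_k$ is Lipschitzian with constant $\ell_k:=(1+1/k)(\ell+1/k)$, and $\ell_k\downarrow\ell$. It suffices to construct a closed field with $\operatorname{lip}Q\le\ell$ such that

$$x_k\in S^{-1}(y_k)\quad\text{and}\quad S^{-1}(y_k')\cap\mathbb B_{K_kt_k}(x_k)=\emptyset. \tag{3.3}$$

Indeed, (3.3) gives $\operatorname{lip}S^{-1}\ge\lim K_k=\tau(\ell)$, and (i) gives the opposite inequality.

*Case 1: $z_k\ne\bar z$ for infinitely many $k$.* We may assume that $r_k:=\|z_k-\bar z\|$ satisfies $0<r_{k+1}\le r_k/4$. By continuity of $f$ at $(x_k,y_k)$, we can select $t_k$ so that

$$t_k\|w_k\|\le r_k/8,\qquad\|f(x,y_k')+z_k\|<r_k/2\quad\text{for all }x\in\mathbb B_{K_kt_k}(x_k). \tag{3.4}$$

Define

$$Q(y):=\{\bar z\}\cup\{z_k+\psi_k(y)w_k\mid k\in\mathbb N\}.$$

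The $k$th branch is continuous and stays within $r_k/8$ of $z_k$. So the branches converge uniformly to $\bar z$, and $Q$ is closed. The ball $\mathbb B_{2r_m}(\bar z)$ meets no branch with $k<m$. Moving along the remaining branches shows that $\operatorname{lip}Q\le\ell_m$ for every $m$.

The branches with index $j>k$ lie within $9r_k/32$ of $\bar z$, and those with $j<k$ lie at distance at least $7r_k/2$ from $\bar z$. Therefore $z_k+t_kw_k$ is the only point of $Q(y_k')$ within distance $r_k/2$ of $z_k$. By (3.4), any $x\in S^{-1}(y_k')\cap\mathbb B_{K_kt_k}(x_k)$ would belong to $\Gamma(y_k',z_k+t_kw_k)$, contrary to (3.2). Since $z_k\in Q(y_k)$, we obtain (3.3).

*Case 2: $z_k=\bar z$ for all large $k$.* We may assume that $z_k=\bar z$ for all $k$ and that one of the following alternatives holds.

- All $y_k$ equal $\bar y$. Then we require $t_{k+1}\le t_k/(2k+2)$.
- We have $0<\|y_{k+1}-\bar y\|\le\|y_k-\bar y\|/4$ for all $k$. Then we require $t_k\le\|y_k-\bar y\|/4$.

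The open set $A_k:=\{\psi_k>0\}$ is contained in $\{y\mid t_k/(k+1)<\|y-y_k\|<2t_k\}$. In both alternatives these sets are pairwise disjoint, each has positive distance from $\bar y$, and none contains any $y_j$. Define the single-valued field

$$Q(y):=\bar z+\sum_{k=1}^\infty\psi_k(y)w_k.$$

The tail $\theta_m:=\sum_{k\ge m}\psi_k(\cdot)w_k$ is Lipschitzian with constant $\ell_m$. Indeed, only the situation $y\in A_j$, $y'\notin A_j$ with $j\ge m$ needs checking. The segment $[y,y']$ then contains a boundary point $a$ of $A_j$. All $\psi_k$ vanish at $a$, so

$$\|\theta_m(y)\|+\|\theta_m(y')\|\le\ell_m\big(\|y-a\|+\|a-y'\|\big)=\ell_m\|y-y'\|.$$

Thus $Q$ is closed. It coincides with $\bar z+\theta_m$ near $\bar y$ for each $m$, whence $\operatorname{lip}Q\le\ell$. Finally, $Q(\bar y)=Q(y_k)=\bar z$ and $Q(y_k')=\bar z+t_kw_k$, so (3.3) follows from (3.2). △

Estimate (3.1) concerns only displacements with $\|w\|\le(\ell+\delta)\|u\|$. The next result shows that it nevertheless controls all displacements.

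**Proposition 3.3 (finiteness of the transfer bound).** *Let $f$ be continuous. Then $\tau(\ell)$ is finite for some $\ell\ge0$ if and only if it is finite for all $\ell\ge0$, and if and only if $\Gamma$ is Lipschitz-like. In this case $f$ is partially metrically regular and*

$$\max\big\{\tau(0),\,\ell\,\widehat{\operatorname{reg}}_xf\big\}\le\tau(\ell)\le\tau(0)+\ell\,\widehat{\operatorname{reg}}_xf. \tag{3.5}$$

*If $f$ is partially metrically regular and $\widehat{\operatorname{lip}}_yf<\infty$, then $\tau(0)\le\widehat{\operatorname{reg}}_xf\cdot\widehat{\operatorname{lip}}_yf$.*

**Proof.** Clearly $\tau$ is nondecreasing, and it is finite when $\Gamma$ is Lipschitz-like.

Suppose that $\tau(\ell)<K<\infty$, and choose $\delta$ for which (3.1) holds with strict inequality. Take $(x,y,z')$ near $(\bar x,\bar y,\bar z)$ with $z'\ne z:=-f(x,y)$. Fix a unit vector $u\in Y$ and put

$$t:=\frac{\|z'-z\|}{2(\ell+\delta)},\qquad w:=\frac{z'-z}{2t}.$$

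By (3.1) there is $x_1\in\Gamma(y+tu,z+tw)\cap\mathbb B_{Kt}(x)$. If the data are close enough to the reference point, (3.1) applies again at $x_1$ with the pair $(-u,w)$. It gives $x_2\in\Gamma(y,z')\cap\mathbb B_{Kt}(x_1)$. Hence

$$d\big(x,\Gamma(y,z')\big)\le2Kt=\frac K{\ell+\delta}\,\|f(x,y)+z'\|.$$

This proves partial metric regularity and the lower estimate in (3.5).

Now let $K>\tau(0)$ and $\kappa>\widehat{\operatorname{reg}}_xf$. Using first (3.1) with $w=0$ and then (2.2), we obtain near the reference point

$$d\big(x,\Gamma(y',z')\big)\le K\|y'-y\|+\kappa\|z'-z\|\quad\text{for }x\in\Gamma(y,z).$$

So $\Gamma$ is Lipschitz-like and the upper estimate in (3.5) holds.

Finally, if $\kappa>\widehat{\operatorname{reg}}_xf$ and $\eta>\widehat{\operatorname{lip}}_yf$, then by (2.2) the left-hand side of (3.1) is at most $\kappa(\eta+\|w\|)t$ for small $\delta$. This gives the last assertion. △

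We turn to the implication from $S$ to $Q$. Here the base needs to behave well at only one point of each fiber.

**Definition 3.4 (fiberwise calmness).** *The base $f$ is* FIBERWISE CALM *if for every neighborhood $U$ of $\bar x$ there are $L_x,L_y\ge0$ such that each $(y,z)$ near $(\bar y,\bar z)$ admits a point $x\in\Gamma(y,z)\cap U$ with*

$$\|f(x',y')-f(x,y)\|\le L_x\|x'-x\|+L_y\|y'-y\| \tag{3.6}$$

*for all $(x',y')$ in some neighborhood of $(x,y)$.*

No uniformity is required of the last neighborhood. Every locally Lipschitzian, partially open base is fiberwise calm.

**Theorem 3.5 (Lipschitz-like fields from regular solution maps).** *Let $f$ be fiberwise calm, let $Q$ be closed, and let $S$ be metrically regular. Then $Q$ is Lipschitz-like. If $L_x,L_y$ can be chosen independently of $U$, then $\operatorname{lip}Q\le L_x\operatorname{reg}S+L_y$. If $f$ is locally Lipschitzian and partially open, then $Q$ is Lipschitz-like even without the closedness assumption.*

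**Proof.** Fix $\kappa>\operatorname{reg}S$ and open neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that

$$S^{-1}(y)\cap U\subset S^{-1}(y')+\kappa\|y-y'\|\mathbb B\quad\text{for all }y,y'\in V.$$

Take $(y,z)\in\operatorname{gph}Q$ near $(\bar y,\bar z)$, and let $x\in\Gamma(y,z)\cap U$ be given by Definition 3.4. Then $x\in S^{-1}(y)$. For a unit vector $u$ and small $t>0$, there is $x'\in S^{-1}(y+tu)$ with $\|x'-x\|\le\kappa t$. The point $z':=-f(x',y+tu)$ lies in $Q(y+tu)$, and (3.6) gives

$$\|z'-z\|\le(L_x\kappa+L_y)t.$$

Lemma 2.1(ii) with $\sigma=0$ yields $\operatorname{lip}Q\le L_x\kappa+L_y$.

If $f$ is locally Lipschitzian and $U$ is small, the displayed estimate holds for all $y+tu$ in a fixed neighborhood of $\bar y$. Lemma 2.1 is then not needed. △

We are ready for the main result.

**Theorem 3.6 (characterization of the equivalence between regular solution maps and Lipschitz-like fields).** *For a continuous base $f$, consider the following statements:*

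(a) *for every closed field $Q$, the solution map $S$ is metrically regular if and only if $Q$ is Lipschitz-like;*

(b) *$S$ is metrically regular for every closed field with $\operatorname{lip}Q=0$;*

(c) *$\Gamma$ is Lipschitz-like;*

(d) *$f$ is partially metrically regular.*

*Then* (a)⇒(b)⇔(c)⇒(d). *If $f$ is fiberwise calm, then* (a)–(c) *are equivalent. If $f$ is Lipschitz continuous around $(\bar x,\bar y)$, then all four statements are equivalent, and the word "closed" may be omitted in* (a).

**Proof.** Clearly (a) implies (b). By Theorem 3.2, statement (b) means that $\tau(0)<\infty$. By Proposition 3.3, this is equivalent to (c) and implies (d).

Under (c), Theorem 3.2(i) shows that every Lipschitz-like field, closed or not, has a metrically regular solution map. For fiberwise calm $f$ and closed $Q$, the converse is Theorem 3.5.

Now let $f$ be locally Lipschitzian and satisfy (d). The last assertion of Proposition 3.3 gives (c). Moreover $f$ is partially open, so the last assertion of Theorem 3.5 gives the converse implication for all fields. △

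When the fibers have at most one point locally, the Lipschitz assumption in (A) is necessary as well.

**Corollary 3.7 (bases that are one-to-one in the parameter).** *Let $f$ be continuous, and let $f(\cdot,y)$ be one-to-one on a fixed neighborhood of $\bar x$ for all $y$ near $\bar y$. Then* (a) *holds if and only if $f$ is partially metrically regular and Lipschitz continuous around $(\bar x,\bar y)$.*

**Proof.** Sufficiency is contained in Theorem 3.6. Assume (a). Then (c) and (d) hold, so $\Gamma$ has a single-valued Lipschitzian localization $\gamma$. After shrinking its domain, extend $\gamma$ continuously to $Y\times Z$.

Regard $\tilde f(z,y):=-\gamma(y,z)$ as a base with parameter $z$ and values in $X$. Its fiber mapping coincides locally with $(y,x)\mapsto-f(x,y)$. If $f$ is not locally Lipschitzian, then (c) fails for $\tilde f$, and hence so does (b). So there is a closed field $R\colon Y\rightrightarrows X$ with $\operatorname{lip}R=0$ such that the closed field

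$$Q(y):=\{z\mid\gamma(y,z)\in R(y)\}$$

is not Lipschitz-like. Since $\gamma(y,-f(x,y))=x$ locally, the solution map of $(f,Q)$ satisfies $S^{-1}=R$ near $(\bar y,\bar x)$. Thus $S$ is metrically regular, which contradicts (a). △

**Remark 3.8 (comparison with (A)).** The reference points in all examples are the origins.

(i) Let $\omega\colon\mathbb R\to\mathbb R$ be bounded, continuous and nowhere differentiable, and let $f((x_1,x_2),y):=x_1+x_2\,\omega(x_2)$. This base is Lipschitzian on no open set. However, $\Gamma$ is Lipschitz-like, as one sees by shifting $x_1$. Also (3.6) holds with fixed constants at the point $(-z,0)\in\Gamma(y,z)$. Hence (a) is valid.

(ii) By Proposition 3.3, the bound $\tau(\operatorname{lip}Q)$ never exceeds the right-hand side of (1.4), and it can be much smaller. Take $f((x_1,x_2),y):=(\varepsilon x_1,x_2+y)$ with Euclidean norms and $0<\varepsilon<1$. Then $\tau(\ell)\le1+\ell/\varepsilon$, whereas (1.4) gives $(1+\ell)/\varepsilon$.

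## 4 Metric regularity of fields without partial regularity of bases

This section shows that, in contrast with Theorem 3.6, the conclusion of (B) holds for many bases that are not partially metrically regular. Write $\operatorname{gap}(A,B):=\inf\{\|a-b\|\mid a\in A,\ b\in B\}$.

**Definition 4.1 (fiberwise regularity).** *The base $f$ is* FIBERWISE REGULAR *on a neighborhood $U$ of $\bar x$ with constant $\kappa$ if*

$$\liminf_{t\downarrow0}\frac1t\operatorname{gap}\big(\Gamma(y,z)\cap U,\ \Gamma(y,z+te)\cap U\big)\le\kappa$$

*for all $(y,z)$ near $(\bar y,\bar z)$ and all unit vectors $e\in Z$.*

This holds if each such fiber contains one interior point of $U$ at which $f(\cdot,y)$ is hemiregular with constant $\kappa$.

**Theorem 4.2 (regular fields from Lipschitz-like solution maps).** *Let $Q$ be closed, and let $S$ satisfy* (2.1) *with constant $\ell>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$. Suppose that $f$ is Lipschitzian in $y$ on $U\times V$ with constant $\eta$, that it is fiberwise regular on $U$ with constant $\kappa$, and that $\kappa\eta\ell<1$.*

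(i) *Then $Q$ is metrically regular with $\operatorname{reg}Q\le\kappa\ell/(1-\kappa\eta\ell)$.*

(ii) *Suppose in addition that $S(x)\cap V$ has at most one point for each $x\in U$, and that for some $\theta<1/\ell$*

$$\operatorname{gap}\big(\Gamma(y,z)\cap U,\ \Gamma(y',z)\cap U\big)\le\theta\|y-y'\| \tag{4.1}$$

*for all $y,y'$ near $\bar y$ and $z$ near $\bar z$. Then $Q$ is strongly regular.*

**Proof.** (i) Fix $\kappa'>\kappa$ with $\kappa'\eta\ell<1$. Take $(y,z)\in\operatorname{gph}Q$ near $(\bar y,\bar z)$ and a unit vector $e\in Z$. There are arbitrarily small $t>0$ for which some $x\in\Gamma(y,z)\cap U$ and $x'\in\Gamma(y,z+te)\cap U$ satisfy $\|x-x'\|\le\kappa't$.

As $y\in S(x)\cap V$, we find $y'\in S(x')$ with $\|y'-y\|\le\kappa'\ell t$, and $y'\in V$ when $t$ is small. Then $z':=-f(x',y')$ belongs to $Q(y')$, and

$$\|z'-z-te\|=\|f(x',y')-f(x',y)\|\le\kappa'\eta\ell t.$$

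Apply Lemma 2.1(ii) to $Q^{-1}$ with $K=\kappa'\ell$ and $\sigma=\kappa'\eta\ell$, and let $\kappa'\downarrow\kappa$.

(ii) Fix $\theta'\in(\theta,1/\ell)$. Suppose that $y\ne y'$ belong to $Q^{-1}(z)$, with $y,y'$ near $\bar y$ and $z$ near $\bar z$. By (4.1) there are $x,x'\in U$ with $y\in S(x)$, $y'\in S(x')$, and $\|x-x'\|\le\theta'\|y-y'\|$. So some $y''\in S(x')$ satisfies $\|y''-y\|\le\ell\theta'\|y-y'\|<\|y-y'\|$. This point lies in $V$ if $y,y'$ are close enough to $\bar y$. Hence $y''=y'$, a contradiction. △

Theorem 4.2 contains (B). Indeed, under the assumptions of (B), take $\kappa,\eta,\ell$ slightly larger than the respective exact bounds. Then (2.2) gives fiberwise regularity on every $U$, as well as (4.1) with $\theta=\kappa\eta$.

Some assumption on the base is unavoidable, as the next result shows.

**Proposition 4.3 (necessity of partial openness).** *Let $\dim X<\infty$, and let $f$ be continuous but not partially open. Then there is a closed field that is neither Lipschitz-like nor metrically regular, although $\operatorname{reg}S=\operatorname{lip}S=0$.*

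**Proof.** There are a closed ball $U$ about $\bar x$ and points $(y_k,z_k)\to(\bar y,\bar z)$ outside the set

$$G:=\{(y,z)\mid\Gamma(y,z)\cap U\ne\emptyset\}.$$

This set contains $(\bar y,\bar z)$ and is closed, since $U$ is compact. Let $\operatorname{gph}Q:=G\cup\{(y_k,z_k)\mid k\in\mathbb N\}$. Then $Q$ is closed, and each $(y_k,z_k)$ is an isolated point of its graph. So neither $Q$ nor $Q^{-1}$ is Lipschitz-like. On the other hand, $\operatorname{gph}S\supset U\times Y$. △

A base is *piecewise affine* if $X\times Y$ is a finite union of convex polyhedra on each of which it is affine. For such bases the necessary condition above is also sufficient.

**Theorem 4.4 (piecewise affine bases).** *Let $X,Y,Z$ be finite-dimensional and let $f$ be piecewise affine. The following are equivalent:*

(a) *$f$ is partially open;*

(b) *there is $\ell_0>0$ such that every closed field with $\operatorname{lip}S<\ell_0$ is metrically regular;*

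(c) *every closed field with a metrically regular solution map is Lipschitz-like.*

**Proof.** By Proposition 4.3, each of (b) and (c) implies (a). The base has a global Lipschitz constant $\eta>0$, so (a) implies (c) by Theorem 3.5.

To derive (b) from (a), let $P_1,\dots,P_m$ be the polyhedra. For a closed cube $U$ centered at $\bar x$, put

$$M_j(y,z):=\{x\in\Gamma(y,z)\cap U\mid(x,y)\in P_j\}.$$

This is the solution set of a linear system $A_jx\le b$ whose matrix depends neither on $(y,z)$ nor on the size of $U$. Hoffman's lemma [11] states that the distance from $x$ to this set, if nonempty, is at most $c_j\|(A_jx-b)^+\|$, where $c_j$ depends only on $A_j$. Hence there is $\kappa>0$, independent of $U$, such that

$$d\big(x,M_j(y,z')\big)\le\kappa\|z-z'\|\quad\text{whenever }x\in M_j(y,z)\text{ and }M_j(y,z')\ne\emptyset.$$

Take $(y,z)$ near $(\bar y,\bar z)$ and a unit vector $e$. By (a), there are an index $j$ and a sequence $t_i\downarrow0$ with $M_j(y,z+t_ie)\ne\emptyset$. Compactness of $U$ gives $M_j(y,z)\ne\emptyset$. Thus $f$ is fiberwise regular on every such cube with constant $\kappa$. Theorem 4.2(i) yields (b) with $\ell_0=1/(\kappa\eta)$. △

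Finally, consider in arbitrary Banach spaces the *separated* bases

$$f(x,y)=h(x)+g(y) \tag{4.2}$$

with continuous $h$ and $g$. Put $F:=Q+g$ and $\bar v:=-h(\bar x)$, so that $S(x)=F^{-1}(-h(x))$. Properties of $F$ refer to $(\bar y,\bar v)$.

For a closed ball $U$ about $\bar x$, let $d_U$ be the classical quotient pseudometric [3, Section 3.1] generated by $-h$. That is, $d_U(v,v):=0$, and for $v\ne v'$,

$$d_U(v,v'):=\inf\sum_{i=1}^n\|a_i-b_i\|\in[0,\infty].$$

The infimum is taken over all finite chains of points $a_i,b_i\in U$ with $-h(a_1)=v$, $h(b_i)=h(a_{i+1})$ for $i<n$, and $-h(b_n)=v'$. Set

$$\kappa_U:=\limsup_{v,v'\to\bar v,\ v\ne v'}\frac{d_U(v,v')}{\|v-v'\|}.$$

**Theorem 4.5 (separated bases).** *For a base of the form* (4.2), *the following are equivalent:*

(a) *$\kappa_U<\infty$ for every closed ball $U$ about $\bar x$;*

(b) *$Q+g$ is metrically regular for every field whose solution map is Lipschitz-like;*

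(c) *$Q+g$ is strongly regular for every field whose solution map has a single-valued Lipschitzian localization.*

*For a real number $c\ge0$, the estimate $\operatorname{reg}(Q+g)\le c\operatorname{lip}S$ holds for all fields with Lipschitz-like $S$ if and only if $c\ge\sup_U\kappa_U$. If $\dim X<\infty$, the theorem remains true when only closed fields are considered.*

**Proof.** Assume (a), and let $S$ satisfy (2.1) with $\ell$, a closed ball $U$, and $V$. Fix $\kappa>\kappa_U$. Take $v\ne v'$ near $\bar v$ and $y_0\in F^{-1}(v)$ near $\bar y$. Choose a chain from $v$ to $v'$ of length at most $\kappa\|v-v'\|$.

We have $y_0\in S(a_1)$ and $S(b_i)=S(a_{i+1})$. So we find successively $y_i\in S(b_i)$ with $\|y_i-y_{i-1}\|\le\ell\|a_i-b_i\|$. All these points lie within $\ell\kappa\|v-v'\|$ of $y_0$, hence in $V$, which justifies the induction. As $y_n\in F^{-1}(v')$, we obtain $\operatorname{reg}F\le\ell\kappa_U$. This proves (b) and the sufficiency of $c\ge\sup_U\kappa_U$.

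Since $\kappa_U<\infty$, every $v$ near $\bar v$ equals $-h(x)$ for some $x\in U$, and then $F^{-1}(v)=S(x)$. Taking $U$ and $V$ small enough, we obtain (c).

For all the converse assertions it suffices to construct, for each $U$ with $\kappa_U>0$, a field such that $S$ is single-valued and Lipschitzian with constant $1$ on $U$, while $\operatorname{reg}F\ge\kappa_U$.

Let $E$ be the set of bounded functions $\varphi\colon Z\to\mathbb R$ with $|\varphi(v)-\varphi(v')|\le d_U(v,v')$ for all $v,v'$. It is complete in the uniform metric. For rational $K\in(0,\kappa_U)$ and $n\in\mathbb N$, consider the open subset

$$O_{K,n}:=\big\{\varphi\in E\ \big|\ |\varphi(v)-\varphi(v')|>K\|v-v'\|\text{ for some }v,v'\in\mathbb B_{1/n}(\bar v)\big\}.$$

We claim that it is dense. Let $\varphi\in E\setminus O_{K,n}$ and $r>0$. By the definition of $\kappa_U$, there are $v,v'\in\mathbb B_{1/n}(\bar v)$ and a number $s$ with

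$$K\|v-v'\|<s<\min\{d_U(v,v'),\,r/2\}.$$

The function

$$\psi:=\max\Big\{\varphi-r,\ \min\big\{\varphi+r,\ \varphi(v)+\min\{s,d_U(v,\cdot)\}\big\}\Big\}$$

belongs to $E$, lies within $r$ of $\varphi$, and satisfies $\psi(v)=\varphi(v)$. Since $|\varphi(v)+s-\varphi(v')|<2s<r$, we also have $\psi(v')=\varphi(v)+s$. Hence $\psi\in O_{K,n}$, which proves the claim.

By Baire's theorem some $\varphi$ belongs to all the sets $O_{K,n}$. Subtracting a constant, we may assume that $\varphi(\bar v)=0$. Fix a unit vector $u\in Y$, and define $F$ and $Q:=F-g$ by

$$\operatorname{gph}F:=\big\{\big(\bar y+\varphi(-h(x))u,\,-h(x)\big)\ \big|\ x\in U\big\}.$$

For $x\in U$ we have $S(x)=\{\bar y+\varphi(-h(x))u\}$. This mapping has Lipschitz constant $1$ on $U$, because $d_U(-h(x),-h(x'))\le\|x-x'\|$.

Suppose that $F^{-1}$ is Lipschitz-like with constant $K$. Applying (2.1) at $\bar v$ shows that $-h(U)$ is a neighborhood of $\bar v$ and that $\varphi$ is continuous at $\bar v$. Applying (2.1) again shows that $\varphi$ has Lipschitz constant $K$ near $\bar v$. The choice of $\varphi$ forces $K\ge\kappa_U$, and so $\operatorname{reg}F\ge\kappa_U$.

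If $\dim X<\infty$, the graph of $Q$ is a continuous image of the compact set $U$, and so it is closed. △

If $h$ is locally Lipschitzian, the implications opposite to those in (b) and (c) follow at once from $S=F^{-1}\circ(-h)$. Condition (a) is then the exact replacement for ample parameterization in both equivalences.

**Remark 4.6 (examples and scope).**

(i) Let $f((x_1,x_2),y):=\max\{x_1,0\}-\max\{x_2,0\}+y$. This base is piecewise affine and partially open. It is not partially metrically regular, since it does not depend on $x$ in the negative quadrant. By Theorem 4.4, both implications from $S$ to $Q$ stated there hold. By Theorem 3.6, some closed Lipschitz-like field nevertheless has a solution map that is not metrically regular.

(ii) Let $h(x_1,x_2):=x_1x_2$ and $g:=0$, so that $\nabla h(0)=0$. For $U=\mathbb B_{2\delta}(0)$, the points $(-v/\delta,\delta)$ show that $\kappa_U\le1/\delta$. By Theorem 4.5, $S$ is Lipschitz-like if and only if $Q$ is metrically regular, for every field. Thus ample parameterization is not necessary for this equivalence even for a polynomial base.

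(iii) For general bases, fiberwise calmness and fiberwise regularity are shown here only to be sufficient for the respective implications. We have not treated set-valued bases or the subregularity and calmness statements of [2].
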